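# Local stability of the invariant extended Kalman filter without uniform observability or controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrau and Bonnabel proved that the invariant extended Kalman filter (IEKF) is a locally convergent observer for group-affine systems, provided the linearization about the true trajectory is uniformly observable and uniformly controllable by the process noise. We replace these assumptions by three inequalities, also checked about the true trajectory. Two require the noise matrices to be compatible with the Lie bracket and with the group action. The third bounds the innovation covariance by a multiple of the measurement covariance. They allow zero process noise and non-exponential convergence. Under these inequalities, a small error of the unmodified IEKF stays within second order of the linear Kalman error at all times, in the norm defined by the Riccati matrix. If that matrix is also bounded above, the IEKF is locally asymptotically stable *if and only if* the linear Kalman filter is. This contains the original theorem whenever the measurement covariances have bounded condition numbers. The equivalence can fail without the bracket condition, or without the upper bound. For a car and for an inertial navigation system with degenerate process noise, we deduce necessary and sufficient conditions for local convergence.

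## 1 Introduction

Local convergence of the extended Kalman filter (EKF) is usually proved in two steps. One shows that the linearized error decays exponentially, uniformly in time, and one lets this decay absorb the second-order terms [11, 14]. Recent work weakens the observability requirement to detectability, but still aims at uniform exponential stability [15].

For group-affine systems on Lie groups, Barrau and Bonnabel [2] showed that the logarithm of the invariant error propagates linearly between measurements. They deduced that the IEKF converges locally under the conditions of Deyst and Price [8], imposed about the *true* trajectory. Further applications appear in [4]. Global exponential convergence has since been obtained for other observers, either hybrid [16] or based on a linear embedding [12], on particular classes of systems and under rank conditions.

Uniform exponential stability is often unavailable. A vehicle may stop for arbitrarily long periods, a landmark may be seen more and more rarely, and a precise gyroscope may be tuned with no process noise. The linear Kalman filter can still converge without uniform controllability [1, 13], but possibly too slowly to absorb a generic quadratic remainder. For the IEKF, the closest work we know is the case study [3]. It proves almost global convergence for a car model with perfect odometry, and reports that the EKF fails there in simulation. The papers [5, 7] show that invariant estimators respect constraints encoded by covariances supported on Lie subalgebras. We know of no general stability theorem for the IEKF in this regime. The present paper gives one, which is local and deterministic like that of [2].

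In Section 2 we recall the filter and introduce a class of tunings, defined by three inequalities about the true trajectory. In Section 3 we state the stability theorem for this class, compare it with [2], and show by an example where it stops. Sections 4 and 5 return to the two applications of [2], with tunings that violate the conditions of Deyst and Price. The longer proofs are in the appendices.

For tunings in this class and small initial errors, our contributions are the following.

- The errors of the IEKF and of the linear Kalman filter agree up to a quadratic term in the Mahalanobis norm, uniformly in time. The linear filter need not converge.
- When the Riccati matrix is bounded above, local asymptotic stability of the IEKF is equivalent to asymptotic stability of the linear filter. The guaranteed convergence radius does not depend on the convergence rate.
- In both applications we characterize the trajectories or landmark schedules for which the IEKF converges locally.

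## 2 A class of tunings compatible with the group

### 2.1 An introductory example

A Kalman filter that estimates a constant, with no process noise, has an error equation such as $x_{n+1}=\frac n{n+1}x_n$. Add a quadratic remainder:
$$x_{n+1}=\tfrac n{n+1}\,x_n+x_n^2,\qquad x_1>0 .$$
Then
$$\frac1{nx_n}-\frac1{(n+1)x_{n+1}}=\frac{x_n}{nx_{n+1}}\ge\frac1{n(1+x_n)} .$$
The left side is summable, so $x_n$ is unbounded, however small $x_1$ is. Without exponential decay it is therefore not enough to know that the remainder is quadratic. We shall have to use its structure.

### 2.2 Considered systems and IEKF equations

The framework is that of [2]. Let $G$ be a matrix Lie group, with Lie algebra $\mathfrak g$ identified with $\mathbb R^p$. Consider
$$\dot\chi_t=f_t(\chi_t),\qquad f_t(\chi\chi')=f_t(\chi)\chi'+\chi f_t(\chi')-\chi f_t(I)\chi' .$$
At times $t_0<t_1<\dots\to\infty$ we observe $Y_n=\chi_{t_n}d_n$ (left case) or $Y_n=\chi_{t_n}^{-1}d_n$ (right case). Here $d_n$ is a finite list of known vectors, on which matrices act entry by entry. The estimate follows $\dot{\hat\chi}_t=f_t(\hat\chi_t)$ between observations, and is updated as follows.

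| Case | Innovation $z_n$ | Updated estimate | Error $\eta$ |
|---|---|---|---|
| Left | $\hat\chi^{-1}Y_n-d_n$ | $\hat\chi\exp(\hat L_nz_n)$ | $\hat\chi^{-1}\chi$ |
| Right | $\hat\chi Y_n-d_n$ | $\exp(-\hat L_nz_n)\hat\chi$ | $\hat\chi\chi^{-1}$ |

With these sign conventions, both cases give
$$z_n=\eta_{t_n}d_n-d_n,\qquad \eta_{t_n}^+=\exp(-\hat L_nz_n)\,\eta_{t_n}. \tag{1}$$
We regard $z_n$ as an element of a $G$-invariant subspace $\mathcal Y_n$ containing all possible innovations, so that identically zero rows can be discarded. We put $H_nx=xd_n$ for $x\in\mathfrak g$.

We use the log-linear property [2, Theorem 2 and Lemma 2]. Between observations, $\eta_s=\exp\xi$ implies $\eta_t=\exp(\Phi_s^t\xi)$. Here $\Phi_s^t$ is the flow of a linear equation $\dot\xi=A_t\xi$ which does not involve the estimate, and each $\Phi_s^t$ is an automorphism of $\mathfrak g$.

Given matrices $P_0\succ0$, $Q_t\succeq0$ and $N_n\succ0$, the Riccati equations are
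$$\begin{gathered}\dot P_t=A_tP_t+P_tA_t^\top+Q_t,\qquad S_n=H_nP_nH_n^\top+N_n,\\ L_n=P_nH_n^\top S_n^{-1},\qquad P_n^+=(I-L_nH_n)P_n ,\end{gathered}\tag{2}$$
where $P_n$ and $P_n^+$ are the values just before and after $t_n$. The IEKF gain $\hat L_n$ is obtained from (2), started at $P_0$, with the matrices
$$\hat Q_t=Q_t'+\mathrm{Ad}_{\eta_t}Q_t''\,\mathrm{Ad}_{\eta_t}^\top,\qquad \hat N_n=N_n'+\eta_{t_n}N_n''\,\eta_{t_n}^\top. \tag{3}$$
The primed matrices are positive semidefinite. They may depend on the true trajectory, but not on the estimate. The tunings of [2] have this form, because $\hat\chi^{-1}=\eta\chi^{-1}$ in the left case and $\hat\chi=\eta\chi$ in the right case.

Symbols without a hat refer to the *true trajectory*, that is, to $Q_t=Q_t'+Q_t''$ and $N_n=N_n'+N_n''\succ0$. The error of the corresponding linear Kalman filter is $\Psi_t\xi_0$. The matrix $\Psi_t$ starts at $I$, obeys $\dot\Psi_t=A_t\Psi_t$, and is multiplied on the left by $I-L_nH_n$ at time $t_n$. We write $\Psi_n^+$ for its value after that update.

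### 2.3 The compatibility conditions

For $\Lambda\succeq0$, let $\|x\|_\Lambda^2=x^\top\Lambda^\dagger x$ if $x$ is in the range of $\Lambda$, and $\|x\|_\Lambda=\infty$ otherwise. The Euclidean norm is $|x|$. Fix an integer $M\ge1$ and put $F_n=\Phi_{t_{n-1}}^{t_n}$,
$$\Sigma_0=P_0,\qquad \Sigma_n=\int_{t_{n-1}}^{t_n}\Phi_s^{t_n}Q_s(\Phi_s^{t_n})^\top ds,\qquad W_n=\sum_{k=\max(0,n-M+1)}^n\Phi_{t_k}^{t_n}\Sigma_k(\Phi_{t_k}^{t_n})^\top .$$
For $n\ge M$, the matrix $W_n$ is the controllability Gramian of the last $M$ intervals.

**Definition 1.** The tuning is *compatible*, with constants $\kappa>0$, $a\ge1$ and $M$, if for all $n$, all $x\in\mathfrak g$, all $w\in\operatorname{ran}W_n$ and all $v\in\mathcal Y_n$,
$$\|[x,w]\|_{W_n}\le\kappa\|x\|_{P_n}\|w\|_{W_n},\tag{H1}$$
$$\|xv\|_{N_n}\le\kappa\|x\|_{P_n}\|v\|_{N_n},\tag{H2}$$
$$S_n\preceq a^2N_n .\tag{H3}$$

Condition (H1) is homogeneous in $W_n$. It imposes no lower bound on that Gramian, and it holds trivially when $W_n=0$. No observability Gramian appears. The matrix $P_n$ may therefore become arbitrarily ill conditioned. Its norm nevertheless controls the bracket.

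**Proposition 1.** *For a compatible tuning, with $\Gamma=(1+Ma^{2M-2})^{1/2}$,*
$$\|[x,y]\|_{P_n}\le2\Gamma\kappa\,\|x\|_{P_n}\|y\|_{P_n}\qquad\text{for all }n\text{ and all }x,y\in\mathfrak g .$$

The proof is in Appendix B.2.

Finally, for a sequence $u=(w_n,v_n)_{n\ge0}$ with entries in $\mathfrak g\times\mathcal Y_n$, let
$$|(w,v)|_n^2=\|w\|_{W_n}^2+\|v\|_{N_n}^2,\qquad \|u\|_W^2=\sum_n|u_n|_n^2 .$$
The *residual* of a sequence $x=(x_n)$ in $\mathfrak g$ is
$$(\mathcal Rx)_n=(x_n-F_nx_{n-1},\ H_nx_n),\qquad F_0x_{-1}:=0 .$$
We call $\|\mathcal Rx\|_W^2$ the *energy* of $x$.

## 3 Stability properties

### 3.1 Main result

**Definition 2.** The IEKF is *asymptotically stable* about the true trajectory if $\eta=I$ is Lyapunov stable and $\eta_t\to I$ for every initial error close enough to $I$.

The conditions of Deyst and Price, for constant $H_n$, ask that $F_n^\top F_n\succeq\delta I$ and $N_n\succeq\delta I$ for some $\delta>0$. They also ask that the controllability and observability Gramians over $M$ intervals lie between two positive multiples of $I$. They imply that $P_t$ lies between two positive multiples of $I$, and that $\Psi_t\to0$ exponentially [8], [2, Theorem 3].

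**Theorem 1** (Barrau and Bonnabel [2, Theorem 4]). *If the conditions of Deyst and Price hold about the true trajectory, then the IEKF converges locally, with a radius independent of the initial time.*

Our result is the following.

**Theorem 2.** *Let the tuning be compatible about the true trajectory. There is a constant $C$, depending only on $p$, $a$ and $M$, with the following property. If the initial error is $\exp\xi_0$ and*
$$\varepsilon:=\|\xi_0\|_{P_0}\le\frac1{C\kappa},\tag{4}$$
*then the error of the IEKF can be written $\eta_t=\exp\xi_t$, where:*

**(a)** *for all $t\ge t_0$,*
$$\|\xi_t-\Psi_t\xi_0\|_{P_t}\le C\kappa\varepsilon^2,\qquad \|\xi_t\|_{P_t}\le2\varepsilon,\qquad \sum_{n\ge0}\|z_n\|_{S_n}^2\le8\varepsilon^2;$$

**(b)** *there is $\xi_*\in\mathfrak g$ such that $\|\xi_t-\Psi_t\xi_*\|_{P_t}\to0$.*

*If in addition $P_t$ is bounded above, then:*

**(c)** *the IEKF is asymptotically stable if and only if $\Psi_t\to0$, and in that case it converges from every initial error satisfying (4);*

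**(d)** *if the matrices $\Phi_{t_n}^t$, for $t_n\le t\le t_{n+1}$, are also uniformly bounded, both properties in (c) are equivalent to*
$$\text{every sequence of finite energy tends to }0.\tag{D}$$

*Proof.* Appendix B contains the full proof, whose idea is as follows. At each update we correct all the past errors too, by the exponentials of the linear smoothing corrections. These corrected errors serve only in the analysis. Because the dynamics are automorphisms and the outputs are group actions, the residuals of the corrected trajectory evolve as in the linear case, up to a term proportional to the residuals themselves. The smoothing corrections come from orthogonal innovations, so Bessel's inequality bounds the total effect of this term independently of the horizon. On any horizon, the IEKF thus behaves exactly like a linear Kalman filter driven by a disturbance of norm $O(\kappa\varepsilon^2)$. ∎

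The hypotheses can be checked through Euclidean bounds.

**Corollary 3.** *Assume that, about the true trajectory:*

1. *$P_t$ and $d_n$ are bounded;*
2. *$N_n\succeq\delta I$ for some $\delta>0$, and the $N_n$ have bounded condition numbers;*
3. *the range of each $W_n$ is an ideal of $\mathfrak g$, possibly $\{0\}$ or $\mathfrak g$, and the ratios between its nonzero eigenvalues are uniformly bounded.*

*Then the IEKF is asymptotically stable if and only if $\Psi_t\to0$. The radius depends only on $G$, $M$, $P_0$ and these bounds.*

*In particular, Theorem 1 follows when the $N_n$ have bounded condition numbers, with the same radius for every initial sampling time.*

*Proof.* By 1, $|x|$ is at most a constant times $\|x\|_{P_n}$. The maps $(x,w)\mapsto[x,w]$ and $(x,v)\mapsto xv$ are bounded bilinear maps, so 3 gives (H1) and 2 gives (H2). The bounds on $P_n$, $H_n$ and $N_n^{-1}$ give (H3). Now apply Theorem 2.

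Under the conditions of Deyst and Price, 1 holds, $\Psi_t\to0$, and 3 holds for $n\ge M$. Since (H3) gives $P_k^+\succeq a^{-2}P_k$, we have for $n<M$
$$\delta^n\lambda_{\min}(P_0)\,I\preceq W_n\preceq a^{2n}P_n ,$$
so 3 holds for these indices too. Choose $c\ge1$ with $P_0\preceq cP_n$ for all $n$. By monotonicity of (2), a solution restarted from $P_0$ at a later sampling time stays below $cP_t$. All the bounds are thus independent of the initial time. ∎

**Remark 1.** The proviso on $N_n$ is not stated in [2], but a radius independent of the initial time requires some such condition. Take $G=SO(2)$, $f_t=0$, $\chi_t=I$, $t_n=n$, $Q_t=1$, $d_n=(0,1)^\top$ and $N_n'=N_n''=\operatorname{diag}(1,4^n)$. The conditions of Deyst and Price hold. At an error angle $\theta$, however, $\hat N_n\succeq4^n(1-|\cos\theta|)I$, while $\hat P_n\le P_0+n$. For any fixed small angle $\theta\ne0$, a filter started late enough makes corrections of total size less than $|\theta|/2$, and so does not converge.

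### 3.2 Limits of the result

Neither (H1) nor the upper bound on $P_t$ can be removed from Theorem 2(c).

**Proposition 2.** *There is a system on the Heisenberg group, with two tunings independent of the estimate, such that $\Psi_t\to0$ while the IEKF error is unbounded for some arbitrarily small initial errors. The first tuning satisfies (H2) and (H3), and has bounded $P_t$. The second satisfies (H1), (H2) and (H3).*

The construction is in Appendix C. It also shows that the order $\varepsilon^2$ in Theorem 2(a) is attained.

## 4 Simplified car example

### 4.1 Considered model

Consider the planar car of [2, Section 4], with position measurements and the left IEKF on $SE(2)$. We assume a constant sampling period, a bounded velocity $V_t$, and matrices $N_n$ between two positive multiples of $I$. Let $X_n$ be the true position at time $t_n$, and $s_n$ the distance driven between $t_{n-1}$ and $t_n$.

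Write an element of $\mathfrak{se}(2)$ as $(\theta,y)$, with the translation part $y$ rotated into the world frame. This change of coordinates is orthogonal. With $J$ the rotation by $\pi/2$, the linearized model becomes
$$\theta_n=\theta_{n-1},\qquad y_n=y_{n-1}+\theta_{n-1}J(X_n-X_{n-1}),\qquad\text{with output }y_n. \tag{5}$$

### 4.2 Stability properties

Proposition 3 of [2] requires a minimal displacement between every two consecutive measurements. For the two tunings below, the car may stop for arbitrarily long periods.

**Proposition 3.** *Consider the model of Section 4.1.*

**(i)** *Let $Q_t=0$. The IEKF is asymptotically stable if and only if $\sum_n|X_n-X|^2=\infty$ for every $X\in\mathbb R^2$.*

**(ii)** *Let $Q_t=|V_t|\bar Q$ with $\bar Q\succ0$. Assume there are $c>0$ and $D>\sup_ns_n$ such that $|X_n-X_k|\ge c$ whenever the distance driven between $t_k$ and $t_n$ lies in $[D,2D]$. The IEKF is asymptotically stable if and only if $\sum_ns_n=\infty$.*

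*In both cases the radius depends on the trajectory only through the stated bounds.*

The proof is in Appendix D.

## 5 Navigation on flat earth

### 5.1 Considered model

Consider the inertial navigation system of [2, Section 5], with the right IEKF on $SE_2(3)$ and gravity $g\ne0$. Write $\xi=(\omega,\nu,\tau)$ for the attitude, velocity and position components of the error. The linearized model is
$$\dot\omega=0,\qquad\dot\nu=g\times\omega,\qquad\dot\tau=\nu ,$$
and a landmark at $\ell\in\mathbb R^3$ gives the output $\tau+\omega\times\ell$.

We assume a constant sampling period $\Delta$ and a finite map of landmarks, at least one of which is seen at each time. The matrices $N_n$ lie between two positive multiples of $I$. The gyroscope is tuned as perfect: $Q_t=\operatorname{diag}(0,Q_t^a,0)$, where $Q_t^a$ either vanishes identically or lies between two positive multiples of $I$.

### 5.2 Stability properties

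Theorem 6 of [2] uses three non-collinear landmarks at every step and a bounded trajectory. It also relies on controllability, which fails for the present tuning. Here we obtain an exact criterion for the invariant error.

**Theorem 4.** *For the model and tuning of Section 5.1, the IEKF is asymptotically stable if and only if the landmarks seen infinitely often do not all lie on one vertical line. The radius depends neither on the trajectory nor on the order and frequency of the sightings.*

*Proof.* Take $M=1$. For $n\ge1$, the matrix $W_n$ is either zero or uniformly well conditioned on the ideal $\{\omega=0\}$. A sequence of finite energy, with residual $(w_n,v_n)$, has constant $\omega$ and satisfies
$$\nu_n=\nu_{n-1}+\Delta\,g\times\omega+w_n^\nu,\qquad \tau_n=\tau_{n-1}+\Delta\,\nu_{n-1}+\tfrac{\Delta^2}2\,g\times\omega+w_n^\tau. \tag{6}$$
The energy up to index $n$ bounds $|\omega|^2$ through its initial term. It then bounds $|\tau_{n-1}|^2$ and $|\tau_n|^2$ through the outputs, and $|\nu_n|^2$ through (6). By Lemma 1(ii) in Appendix B, $P_t$ is bounded independently of the trajectory and of the sightings. Corollary 3 applies, and it remains to check (D).

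Take a sequence of finite energy. Choose a landmark $\ell_n$ seen at time $t_n$, in such a way that each landmark seen infinitely often is chosen infinitely often. Then $w_n\to0$ and $\tau_n+\omega\times\ell_n\to0$. Thus $\tau_n$ is bounded. By (6), $\nu_n$ is bounded too, which forces $g\times\omega=0$.

The second differences of $\tau_n$ now tend to zero, hence so do those of $\omega\times\ell_n$. The latter sequence takes finitely many values, so it is eventually affine in $n$, and therefore eventually constant. Hence $\omega\times(\ell-\ell')=0$ for any two landmarks seen infinitely often. If some such difference $\ell-\ell'$ is not vertical, then $\omega=0$, and consequently $\tau_n\to0$ and $\nu_n\to0$.

Conversely, if these landmarks all lie on the vertical line through $\ell$, the constant sequence $(g,0,-g\times\ell)$ has finite energy, and (D) fails. ∎

## 6 Conclusion

For compatible tunings with a bounded Riccati matrix, local convergence of the IEKF is decided exactly by the linear Kalman filter about the true trajectory, whatever its rate. The results remain local and concern noise-free data. They do not cover persistent process noise on an unobservable rotation, such as the global heading in SLAM, for which (H2) generally fails.

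## Appendix A. Lie group formulas

Let $\beta(s)=s/(e^s-1)=1+s\beta_1(s)$. For an operator $X$ of norm at most $1$, the power series give $\|\beta(X)\|\le2$ and $\|\beta_1(X)\|\le1$.

Suppose $\mathrm{ad}_\zeta$ and $\mathrm{ad}_q$ have norm at most $1$. The formula for the differential of the exponential [9] gives
$$\tfrac d{ds}e^\zeta=-xe^\zeta\iff\dot\zeta=-\beta(\mathrm{ad}_\zeta)x, \tag{7}$$
$$\tfrac d{ds}e^q=-xe^q+e^q(x-w)\iff\dot q=-w-\big(\mathrm{ad}_x+\beta_1(-\mathrm{ad}_q)\,\mathrm{ad}_w\big)q. \tag{8}$$
For (8), left multiplication by $e^{-q}$ yields $\beta(-\mathrm{ad}_q)^{-1}\dot q=(1-e^{-\mathrm{ad}_q})x-w$. This is $\dot q=[q,x]-\beta(-\mathrm{ad}_q)w$, which is the stated equation.

Suppose a norm satisfies $\|[x,y]\|\le\mu\|x\|\|y\|$. For $\mu(\|x\|+\|y\|)\le1/4$, the Baker–Campbell–Hausdorff series $x*y$ converges and is analytic [6, Ch. II, §7]. It satisfies
$$e^{x*y}=e^xe^y,\qquad\|x*y\|\le2(\|x\|+\|y\|),\qquad x*0=x,\qquad x*(-x)=0 .$$

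## Appendix B. Proof of Theorem 2

In this appendix, the constants implied by $\lesssim$ and $O(\cdot)$ depend only on $p$, $a$ and $M$.

### B.1 Review of linear results

For any sequence $u=(w_n,v_n)$, define linear maps by
$$E_nu=F_nE_{n-1}^+u+w_n,\qquad Z_nu=H_nE_nu-v_n,\qquad E_n^+u=E_nu-L_nZ_nu,$$
starting from $E_0u=w_0$. These are the errors and innovations of the linear Kalman filter for the system $x_n=F_nx_{n-1}+w_n$ with outputs $H_nx_n-v_n$. By induction, every sequence $x$ satisfies
$$Z_n\mathcal Rx=0,\qquad E_n\mathcal Rx=E_n^+\mathcal Rx=x_n. \tag{9}$$
Let $u^\circ$ have $w_0=\xi_0$ as its only nonzero entry. Then $E_n^+u^\circ=\Psi_n^+\xi_0$.

Let $\mathcal U$ be the Hilbert space with norm
$$\|u\|_\Sigma^2=\sum_n\big(\|w_n\|_{\Sigma_n}^2+\|v_n\|_{N_n}^2\big).$$
Since $\Sigma_n\preceq W_n$, we have $\|u\|_W\le\|u\|_\Sigma$. A star denotes the adjoint of a map from $\mathcal U$ to a Euclidean space. Put
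$$\mathcal K_nu=\big((S_k^{-1/2}Z_ku)_{k<n},\ P_n^{-1/2}E_nu\big),\qquad \mathcal K_n^+u=\big((S_k^{-1/2}Z_ku)_{k\le n},\ (P_n^+)^{-1/2}E_n^+u\big).$$

**Lemma 1** [classical; see [10]].

(i) *$\mathcal K_n\mathcal K_n^*=I$ and $\mathcal K_n^+(\mathcal K_n^+)^*=I$. In particular both maps have norm at most $1$ on $\mathcal U$.*

(ii) *If $|x_n|^2\le c\sum_{i\le n}|(\mathcal Rx)_i|_i^2$ for all sequences $x$, then $P_n^+\preceq cI$.*

*Proof.* Statement (i) restates standard facts about the filter driven by independent noises of covariances $\Sigma_n$ and $N_n$. The innovations are uncorrelated and have covariances $S_k$. The errors have covariances $P_n$ and $P_n^+$, and are uncorrelated with the innovations already used.

For (ii), let $y\in\mathfrak g$ and $u=(E_n^+)^*(P_n^+)^{-1}y$. By (i), $\|u\|_\Sigma=\|y\|_{P_n^+}$ and $Z_ku=0$ for $k\le n$. The sequence $x_i=E_iu$ therefore has $x_n=y$, and its residual agrees with $u$ up to index $n$. Hence $|y|^2\le c\|y\|_{P_n^+}^2$. ∎

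### B.2 Preliminary lemmas

**Lemma 2** [disturbances measured by the Gramian]. *If (H3) holds up to index $n$, then $|\mathcal K_nu|$ and $|\mathcal K_n^+u|$ are at most $\Gamma\|u\|_W$.*

*Proof.* Assume $\|u\|_W<\infty$ and fix $i\le n$. By the definition of $W_i$, we can write
$$w_i=\sum_k\Phi_{t_k}^{t_i}w_k^{(i)},\qquad\sum_k\|w_k^{(i)}\|_{\Sigma_k}^2=\|w_i\|_{W_i}^2,$$
where $k$ ranges over the window defining $W_i$. For $l$ in this window put $x_l=\sum_{k\le l}\Phi_{t_k}^{t_l}w_k^{(i)}$. Put $v_l^{(i)}=H_lx_l$ if $l<i$. Let $u^{(i)}$ have these entries, all others being zero.

This input has zero innovations before $i$, and $E_lu^{(i)}=x_l$ on the window. It therefore produces the same innovations as the single impulse $w_i$, and the same errors from index $i$ on.

By (H3), $\|v_l^{(i)}\|_{N_l}^2\le(a^2-1)\|x_l\|_{P_l}^2$. By Lemma 1, $\|x_l\|_{P_l}^2$ is at most the squared $\Sigma$-norm of the entries preceding $v_l^{(i)}$. So each of the at most $M-1$ entries $v_l^{(i)}$ multiplies the squared norm by at most $a^2$, and
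$$\|u^{(i)}\|_\Sigma\le a^{M-1}\|w_i\|_{W_i}.$$
Each index belongs to at most $M$ windows. Hence $u'=(0,v)+\sum_{i\le n}u^{(i)}$ satisfies
$$\|u'\|_\Sigma\le\|(0,v)\|_W+\sqrt M\,a^{M-1}\|(w,0)\|_W\le\Gamma\|u\|_W .$$
It has the same images as $u$ under $\mathcal K_n$ and $\mathcal K_n^+$, and Lemma 1 concludes. ∎

**Proof of Proposition 1.** Let $\|x\|_{P_n}=\|y\|_{P_n}=1$. Put $u=(w,v)=E_n^*P_n^{-1}x$ and $x_i=E_iu$. By Lemma 1, $\|u\|_\Sigma=1$, $x_n=x$, and $Z_iu=0$ for $i<n$. Thus $w_i=x_i-F_ix_{i-1}$ for $i\le n$, and $v_i=H_ix_i$ for $i<n$. Lemma 1 also gives
$$\|x_i\|_{P_i}\le1,\qquad\|F_ix_{i-1}\|_{P_i}\le\|E_{i-1}^+u\|_{P_{i-1}^+}\le1 .$$
Define $(w',v')$ and $y_i$ from $y$ in the same way. Since $F_i$ is an automorphism, the residual of the sequence $[x_i,y_i]$ has entries
$$[x_i,w_i']+[w_i,F_iy_{i-1}]\quad(i\le n),\qquad x_iv_i'-y_iv_i\quad(i<n).$$
By (H1) and (H2), these entries have total $W$-norm at most $2\kappa$. The map $E_n$ depends on no other entries, so (9) and Lemma 2 give $\|[x,y]\|_{P_n}\le2\Gamma\kappa$. We have used the hypotheses only up to index $n$. ∎

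**Lemma 3** [sequences of finite energy]. *Assume (H3). If $x$ has finite energy, there is $\xi_*$ such that $\|x_n-\Psi_n^+\xi_*\|_{P_n^+}\to0$.*

*Proof.* Truncate $\mathcal Rx$ after index $k$. Since $\Psi_k^+$ is invertible, there is $\xi^{(k)}$ such that the image of the truncation under $E_n^+$ equals $\Psi_n^+\xi^{(k)}$ for all $n\ge k$. By (9) and Lemma 2,
$$\sup_{n\ge k}\|x_n-\Psi_n^+\xi^{(k)}\|_{P_n^+}^2\le\Gamma^2\sum_{i>k}|(\mathcal Rx)_i|_i^2\xrightarrow[k\to\infty]{}0 .$$
Thus $\xi^{(k)}$ is a Cauchy sequence for the seminorm $\limsup_n\|\Psi_n^+\xi\|_{P_n^+}$, which is finite by Lemma 1. In finite dimension it has a limit $\xi_*$ for this seminorm, and $\xi_*$ has the required property. ∎

The next lemma is the main step. It concerns a fixed tuning, so that the gain in (1) is $L_n$. We choose logarithms as follows. We put $\xi_n=F_n\xi_{n-1}^+$ for $n\ge1$. We obtain $\xi_n^+$ from $\xi_n$ by solving (7) over a unit interval with $x=L_nz_n$.

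**Lemma 4** [second-order control on every horizon]. *There is $C_0=C_0(p,a,M)$ with the following property. Suppose the IEKF uses the gains $L_n$, conditions (H1)–(H3) hold for $n\le T$, and $C_0\kappa\varepsilon\le1$. Then the logarithms are well defined up to $\xi_T^+$, and*
$$\|\xi_T^+-\Psi_T^+\xi_0\|_{P_T^+}^2+\sum_{n\le T}\|z_n-Z_nu^\circ\|_{S_n}^2\le(C_0\kappa\varepsilon^2)^2. \tag{10}$$
*Consequently, by Lemma 1,*
$$\|\xi_T^+\|_{P_T^+}^2+\sum_{n\le T}\|z_n\|_{S_n}^2\le4\varepsilon^2. \tag{11}$$
*If the hypotheses hold for all $T$, there is a sequence $\zeta^\infty$ of finite energy with $\|\xi_n^+-\zeta_n^\infty\|_{P_n^+}\to0$.*

*Proof.* We argue by induction on $T$. The implied constants below do not depend on $C_0$, and we take $C_0$ large enough to make $\kappa\varepsilon$ as small as required.

Write $\sigma_n=\|z_n\|_{S_n}$. Inequality (11) at the earlier indices gives $\|\xi_n\|_{P_n}\le2\varepsilon$ for $n\le T$; for $T=0$ this is immediate. Since $z_T=\int_0^1e^{s\xi_T}H_T\xi_T\,ds$, conditions (H2) and (H3) give $\sigma_T\le\|z_T\|_{N_T}\le2a\varepsilon e^{2\kappa\varepsilon}$. Hence
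$$\sum_{j\le T}\sigma_j^2\lesssim\varepsilon^2. \tag{12}$$

*Step 1: smoothing corrections.* For $i\le j\le T$, define
$$u^j=(w^j,v^j)=Z_j^*S_j^{-1}z_j,\qquad x_i^j=E_iu^j .$$
The sequence $u^j$ vanishes after index $j$. By Lemma 1, the $u^j$ are orthogonal in $\mathcal U$, with $\|u^j\|_\Sigma=\sigma_j$, and
$$Z_ju^j=z_j,\qquad Z_nu^j=0\ \ (n\ne j),\qquad E_n^+u^j=0\ \ (n\ge j). \tag{13}$$
It follows that, for $i\le j$,
$$x_j^j=L_jz_j,\qquad w_i^j=x_i^j-F_ix_{i-1}^j,\qquad v_i^j=H_ix_i^j-\mathbf 1_{i=j}\,z_j. \tag{14}$$

Put $h_i^j=\|x_i^j\|_{P_i}+\|w_i^j\|_{P_i}$. On $\mathcal U$, the maps $u\mapsto P_i^{-1/2}E_iu$ and $u\mapsto P_i^{-1/2}w_i$ have squared Hilbert–Schmidt norms $p$ and $\operatorname{tr}(P_i^{-1}\Sigma_i)\le p$. Bessel's inequality gives $\sum_j(h_i^j/\sigma_j)^2\le4p$, where we omit the indices with $\sigma_j=0$, for which $h_i^j=0$. By Cauchy–Schwarz, for all numbers $c_j\ge0$,
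$$\sum_{j=i}^Th_i^jc_j\le2\sqrt p\,\Big(\sum_{j=i}^T\sigma_j^2c_j^2\Big)^{1/2}. \tag{15}$$
In particular, $\sum_{j=i}^Th_i^j\lesssim\varepsilon$ for every $i$.

*Step 2: correcting the past errors.* For $i\le T$, define a path $\zeta_i$ on $[i,T+1]$ by
$$\zeta_i(i)=\xi_i,\qquad\dot\zeta_i=-\beta(\mathrm{ad}_{\zeta_i})\,x_i^j\quad\text{on }[j,j+1],\quad i\le j\le T .$$
While $\mathrm{ad}_{\zeta_i}$ has operator norm at most $1$ for $\|\cdot\|_{P_i}$, the speed of this path is at most $2h_i^j$. Proposition 1 and (15) therefore show that the path exists on the whole interval, with $\|\zeta_i\|_{P_i}\lesssim\varepsilon$. By (14), $\zeta_i(i+1)=\xi_i^+$. In particular $\xi_T^+$ is well defined.

Put $b_0=0$, and $b_i(s)=F_i\zeta_{i-1}(s)$ for $i\ge1$. For $i\ge1$ we have $b_i(i)=\xi_i$. Since $F_i$ is an automorphism, $b_i$ solves (7) on $[j,j+1]$ with $x_i^j-w_i^j$ in place of $x$. The same argument gives $\|b_i\|_{P_i}\lesssim\varepsilon$ on $[i,T+1]$.

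Write $\zeta_i^T=\zeta_i(T+1)$. Extend the paths to $[T+1,T+2]$ by $\zeta_i(s)=(T+2-s)\zeta_i^T$, keeping $b_i=F_i\zeta_{i-1}$. They all end at $0$.

*Step 3: the nonlinear residual.* By Proposition 1 and Appendix A, we may define
$$q_i=\zeta_i*(-b_i),\qquad r_i=\big(q_i,\ e^{\zeta_i}d_i-d_i\big),$$
and $\|q_i\|_{P_i}\lesssim\varepsilon$. The boundary values are
$$r_i(i)=(\mathbf 1_{i=0}\,\xi_0,\ z_i),\qquad r_i(T+2)=0 .$$
Let $(x,w)=(x_i^j,w_i^j)$ on $[j,j+1]$ for $j\le T$. On the last interval, let $(x,w)=(\zeta_i^T,\ \zeta_i^T-F_i\zeta_{i-1}^T)$. Differentiating $e^{q_i}=e^{\zeta_i}e^{-b_i}$ and using (7) and (8), we obtain
$$\dot r_i=-(w,H_ix)-\Omega_i(s)\,r_i, \tag{16}$$
where $\Omega_i(s)$ is the linear map
$$(y,v)\longmapsto\big([x,y]+\beta_1(-\mathrm{ad}_{q_i})[w,y],\ \ xv\big).$$
By (H1) and (H2), this map preserves the subspace $\mathcal V_i=\operatorname{ran}W_i\times\mathcal Y_i$. Its operator norm there, for $|\cdot|_i$, is at most $\kappa(\|x\|_{P_i}+\|w\|_{P_i})$.

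*Step 4: comparison with the linear residual.* Put $\lambda^j=u^\circ-\sum_{k\le j}u^k$, with $\lambda^{-1}=u^\circ$. Orthogonality and (12) give $\|\lambda^j\|_W\lesssim\varepsilon$.

Let $\bar r_i$ solve (16) on $[i,T+1]$ with $\Omega_i$ replaced by zero and with $\bar r_i(i)=r_i(i)$. This path is piecewise affine, and (14) gives $\bar r_i(j+1)=\lambda_i^j$. Let $m_i^j$ be the maximum of $|\bar r_i|_i$ on $[j,j+1]$. It is attained at an endpoint, so for every $j\le T$,
$$\sum_{i\le j}(m_i^j)^2\le\|\lambda^j\|_W^2+\|\lambda^{j-1}\|_W^2+a^2\sigma_j^2\lesssim\varepsilon^2. \tag{17}$$

The difference $r_i-\bar r_i$ starts at zero, and its derivative is $-\Omega_i(r_i-\bar r_i)-\Omega_i\bar r_i$. Since $\bar r_i$ lies in $\mathcal V_i$, so does this difference. Gronwall's lemma and (15) give
$$|r_i(T+1)-\lambda_i^T|_i\le e^{\kappa\sum_jh_i^j}\,\kappa\sum_{j=i}^Th_i^jm_i^j\lesssim\kappa\gamma_i,\qquad\gamma_i^2:=\sum_{j=i}^T\sigma_j^2(m_i^j)^2. \tag{18}$$
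Exchanging the order of summation and using (12) and (17), we find
$$\sum_{i\le T}\gamma_i^2=\sum_{j\le T}\sigma_j^2\sum_{i\le j}(m_i^j)^2\lesssim\varepsilon^4. \tag{19}$$
This bound does not depend on $T$.

*Step 5: the last interval.* On $[T+1,T+2]$, the term $(w,H_ix)$ in (16) equals $(\mathcal R\zeta^T)_i$. Let $\dot\Theta=\Theta\,\Omega_i$ with $\Theta(T+1)=I$. Integrating $\frac d{ds}(\Theta r_i)$ and using $r_i(T+2)=0$, we get
$$r_i(T+1)=U_i\,(\mathcal R\zeta^T)_i,\qquad U_i=\int_{T+1}^{T+2}\Theta(s)\,ds .$$
On this interval $\|x\|_{P_i}+\|w\|_{P_i}\lesssim\varepsilon$. By Proposition 1 and (H2), $U_i=I+O(\kappa\varepsilon)$ on $\mathfrak g\times\mathcal Y_i$, normed by $P_i$ and $N_i$. So $U_i$ is invertible. By Step 3, $U_i$ also preserves $\mathcal V_i$, and equals $I+O(\kappa\varepsilon)$ there for $|\cdot|_i$. Hence $(\mathcal R\zeta^T)_i\in\mathcal V_i$, and (18) yields
$$|(\mathcal R\zeta^T)_i-\lambda_i^T|_i\lesssim\kappa\gamma_i+\kappa\varepsilon\,|\lambda_i^T|_i. \tag{20}$$

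*Step 6: conclusion of the induction.* Extend $\mathcal R\zeta^T$ by zero after index $T$. By (19) and (20),
$$\mathcal R\zeta^T=u^\circ-\sum_{j\le T}u^j+\tilde u,\qquad\|\tilde u\|_W\lesssim\kappa\varepsilon^2 .$$
Apply $Z_n$ for $n\le T$, and apply $E_T^+$. By (9), (13) and $\zeta_T^T=\xi_T^+$,
$$z_n=Z_n(u^\circ+\tilde u),\qquad\xi_T^+=E_T^+(u^\circ+\tilde u).$$
The left side of (10) is therefore $|\mathcal K_T^+\tilde u|^2$. Lemma 2 proves (10) for $C_0$ large enough.

*Step 7: infinite horizon.* Increasing $T$ only prolongs the paths defined on $[i,T+1]$. These paths have bounded length, so $\zeta_i^T$ has a limit $\zeta_i^\infty$ as $T\to\infty$.

The orthogonal series $\lambda^T$ converges in $\mathcal U$, hence also for $\|\cdot\|_W$. The numbers $\gamma_i$ increase with $T$ to a square-summable sequence, by (19). So (20) gives
$$\sup_T\sum_{i>k}|(\mathcal R\zeta^T)_i|_i^2\xrightarrow[k\to\infty]{}0 .$$
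Each entry of $\mathcal R\zeta^T$ also converges, in the finite-dimensional space $\mathcal V_i$. Thus $\zeta^\infty$ has finite energy and $\|\mathcal R\zeta^T-\mathcal R\zeta^\infty\|_W\to0$. Finally $\xi_T^+-\zeta_T^\infty=E_T^+(\mathcal R\zeta^T-\mathcal R\zeta^\infty)$, and Lemma 2 concludes. ∎

It remains to account for the dependence of the tuning (3) on the estimate.

**Lemma 5** [tuning about a nearby trajectory]. *Let the tuning about the true trajectory be compatible. Suppose $\eta_{t_n}=\exp\xi_n$ with $\kappa\|\xi_n\|_{P_n}\le\vartheta$ for $n\le T$, where $\vartheta$ is small enough in terms of $p$, $a$ and $M$. Then, for $n\le T$:*

(i) *each of $\hat P_n$, $\hat P_n^+$, $\hat N_n$, $\hat W_n$ lies between one half and twice the corresponding matrix without a hat;*

(ii) *the hatted matrices satisfy (H1)–(H3) with constants $3\kappa$, $2a$ and $M$;*

(iii) *$\|\hat\Psi_n^+\xi_0-\Psi_n^+\xi_0\|_{P_n^+}\lesssim\vartheta\varepsilon$.*

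*Proof.* Split $\Sigma_n=\Sigma_n'+\Sigma_n''$ according to $Q_t=Q_t'+Q_t''$, with $\Sigma_0''=0$. Between observations $\Phi_s^{t_n}\mathrm{Ad}_{\eta_s}=e^{\mathrm{ad}_{\xi_n}}\Phi_s^{t_n}$, because the flow is an automorphism. Hence
$$\hat\Sigma_n=\Sigma_n'+e^{\mathrm{ad}_{\xi_n}}\,\Sigma_n''\,(e^{\mathrm{ad}_{\xi_n}})^\top .$$
Consider the factors $\big(\Sigma_n'^{1/2},\ \Sigma_n''^{1/2}\big)$ of $\Sigma_n$ and $\big(N_n'^{1/2},\ N_n''^{1/2}\big)$ of $N_n$. Multiplying their second blocks by $e^{\mathrm{ad}_{\xi_n}}$ and $e^{\xi_n}$ gives factors of $\hat\Sigma_n$ and $\hat N_n$. By (H1) and (H2), the changes have norm at most $e^\vartheta-1$, as maps from Euclidean space to the norms of $W_n$ and $N_n$. This proves (i) for $\hat N_n$.

For $k$ in the window of $W_n$, put $y=\Phi_{t_k}^{t_n}\xi_k$. Then $\Phi_{t_k}^{t_n}e^{\mathrm{ad}_{\xi_k}}=e^{\mathrm{ad}_y}\Phi_{t_k}^{t_n}$. Since $P_i^+\succeq a^{-2}P_i$, we have $\kappa\|y\|_{P_n}\le a^M\vartheta$. By (H1), the resulting factor of $\hat W_n$ differs from that of $W_n$ by $W_n^{1/2}O(\vartheta)$. This proves (i) for $\hat W_n$.

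Now fix $n\le T$ and regard the hatted matrices as fixed. Let $B$ and $\hat B$ be the block-diagonal maps formed by the factors of $(\Sigma_i,N_i)_{i\le n}$ and of $(\hat\Sigma_i,\hat N_i)_{i\le n}$. Write
$$\mathcal K_n^+B=\begin{pmatrix}\mathsf Z\\ \mathsf E\end{pmatrix},\qquad\mathcal K_n^+\hat B=\begin{pmatrix}\mathsf Z_1\\ \mathsf E_1\end{pmatrix},$$
separating the innovations from the error. The first matrix has orthonormal rows, by Lemma 1. The second differs from it by $O(\vartheta)$ in operator norm, by Lemma 2.

Drive the linear system by $u=\hat By$, with $y$ a standard Gaussian vector. The innovations $(Z_ku)_{k\le n}$ are an invertible linear function of the outputs, and $E_n^+u$ differs from the state by a linear function of the outputs. The hatted filter is optimal for this noise. Its error is therefore the residual of the regression of $E_n^+u$ on these innovations:
$$(P_n^+)^{-1/2}\hat E_n^+\hat B=\mathsf E_1-\mathsf E_1\mathsf Z_1^\top(\mathsf Z_1\mathsf Z_1^\top)^{-1}\mathsf Z_1=\mathsf E+O(\vartheta).$$
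Multiplying by the transpose proves (i) for $\hat P_n^+$. The same argument with $\mathcal K_n$ proves it for $\hat P_n$. There is a vector $y$ with $By=\hat By=u^\circ$ and $|y|=\varepsilon$, and applying the identity to it proves (iii).

Finally, (i) multiplies the constant in (H1) and (H2) by at most $2\sqrt2$. It also gives $\hat S_n\preceq2S_n\preceq4a^2\hat N_n$. This proves (ii). ∎

### B.3 Proof of the theorem

Take $C$ large. We first show by induction that $\|\xi_n\|_{P_n}\le3\varepsilon$ for all $n$. This holds for $n=0$.

Suppose it holds for $n\le T$. Lemma 5 applies with $\vartheta=3\kappa\varepsilon$. Up to index $T$, the filter coincides with an IEKF whose fixed tuning consists of the hatted matrices of this run. Lemma 4 applies to that tuning, and (11) gives
$$\|\xi_{T+1}\|_{P_{T+1}}\le\|\xi_T^+\|_{P_T^+}\le\sqrt2\,\|\xi_T^+\|_{\hat P_T^+}\le2\sqrt2\,\varepsilon<3\varepsilon .$$
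So Lemmas 4 and 5 apply for every $T$.

**(a)** Inequality (10) and Lemma 5(i), (iii) give $\|\xi_n^+-\Psi_n^+\xi_0\|_{P_n^+}\lesssim\kappa\varepsilon^2$. Until the next update, this difference is transported by $\Phi_{t_n}^t$, and $P_t\succeq\Phi_{t_n}^tP_n^+(\Phi_{t_n}^t)^\top$. Its norm therefore does not increase, which proves the first bound. The second follows from (4) and $\|\Psi_t\xi_0\|_{P_t}\le\varepsilon$. The third follows from (11) and $\hat S_n\preceq2S_n$.

**(b)** By Lemmas 4 and 5(i), there is a sequence $\zeta^\infty$, of finite energy for the tuning about the true trajectory, such that
$$\|\xi_n^+-\zeta_n^\infty\|_{P_n^+}\to0. \tag{21}$$
Lemma 3 gives $\xi_*$ with $\|\xi_n^+-\Psi_n^+\xi_*\|_{P_n^+}\to0$. This extends to all times as in (a).

**(c)** Let $P_t$ be bounded above. Then (a) gives Lyapunov stability. If $\Psi_t\to0$, then (b) gives $\xi_t\to0$ under (4).

Conversely, suppose the IEKF is asymptotically stable. Take $\xi_0=s\xi$, with $\xi$ fixed and $s>0$ small. By (a), $\xi_t$ stays in a ball on which $\exp$ is a chart, so $\eta_t\to I$ implies $\xi_t\to0$. By (a) again, $s\limsup_t|\Psi_t\xi|$ is at most a constant times $s^2$. Letting $s\to0$ gives $\Psi_t\xi\to0$.

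**(d)** If $\Psi_t\to0$, then Lemma 3 gives (D). If (D) holds, then (21) gives $\xi_n^+\to0$, and the bound on $\Phi_{t_n}^t$ gives $\xi_t\to0$. ∎

## Appendix C. Proof of Proposition 2

Let $G$ be the group of upper unitriangular $3\times3$ matrices. Let $x^1$, $x^2$, $x^3$ be the entries $(1,2)$, $(2,3)$, $(1,3)$ of $x\in\mathfrak g$. Then
$$[x,y]=(0,0,x^1y^2-x^2y^1),\qquad x*y=x+y+\tfrac12[x,y].$$
Take $t_n=n$ and $d_n=(0,1,0)^\top$. The space $\mathcal Y_n$ is the first coordinate axis and $z_n=\xi_n^1$. The algebra acts by zero on $\mathcal Y_n$, so (H2) holds.

Put $\alpha_n=(n+2)^{-2/3}$, $\mu_n=(n+1)^{-1/12}$ and $\rho_n=\mu_n/\mu_{n-1}$. Let $R_n$ be the rotation taking the direction of $(\frac12\sin\alpha_{n-1},\cos\alpha_{n-1})$ to $(\sin\alpha_n,\cos\alpha_n)$. Define
$$F_n=\operatorname{diag}(\rho_nR_n,\ \rho_n^2).$$
This is the exponential of a derivation of $\mathfrak g$, bounded uniformly in $n$. It is therefore the transition matrix of a group-affine system with true trajectory $\chi_t=I$.

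Take $P_0=I$, $N_n=1$ and, for $c\in\{0,1\}$ and $n\ge1$,
$$\Sigma_n=\operatorname{diag}\big(I_2-\rho_n^2R_n\operatorname{diag}(\tfrac12,1)R_n^\top,\ c\big).$$
This is realized by $Q_t=\Phi_n^t\Sigma_n(\Phi_n^t)^\top$ on $(n-1,n)$. By induction,
$$P_n=\operatorname{diag}(1,1,\pi_n),\qquad\pi_n=\rho_n^4\pi_{n-1}+c,\qquad S_n=2,\qquad L_n=(\tfrac12,0,0)^\top .$$
So (H3) holds. For $c=0$, $P_t$ is bounded. For $c=1$, (H1) holds with $M=\kappa=1$, because $\Sigma_n\preceq I$ and
$$\|[x,w]\|_{\Sigma_n}=|x^1w^2-x^2w^1|\le\|x\|_{P_n}\|w\|_{\Sigma_n}.$$
The gains are the same in both cases, and $\|\Psi_n^+\|\le\mu_n\to0$.

The exact update is
$$\xi^+=\big(\tfrac12\xi^1,\ \xi^2,\ \xi^3-\tfrac14\xi^1\xi^2\big).$$
Start from $\xi_0=\varepsilon(\sin\alpha_0,\cos\alpha_0,0)$, and put $\Pi_n=\prod_{k<n}(1-\frac34\sin^2\alpha_k)$. Then
$$(\xi_n^1,\xi_n^2)=\varepsilon\mu_n\sqrt{\Pi_n}\,(\sin\alpha_n,\cos\alpha_n),\qquad \xi_n^3=-\frac{\varepsilon^2\mu_n^2}4\sum_{k<n}\Pi_k\sin\alpha_k\cos\alpha_k .$$
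Since $\sum\alpha_k^2<\infty$, the numbers $\Pi_k$ are bounded away from zero. Thus $|\xi_n^3|$ is of order $\varepsilon^2n^{-1/6}n^{1/3}$, which is unbounded for every $\varepsilon>0$.

At the first update, $\|\xi_0^+-\Psi_0^+\xi_0\|_{P_0^+}=\frac14\varepsilon^2\sin\alpha_0\cos\alpha_0$. The order in Theorem 2(a) is therefore attained. ∎

## Appendix D. Proof of Proposition 3

Take $M=1$. The transition matrices over a sampling interval and their inverses are bounded. For $n\ge1$, we have $W_n=0$ in case (i). In case (ii), $W_n$ lies between two fixed positive multiples of $s_nI$. By Corollary 3 and Theorem 2(d), it suffices to bound $P_t$ and to check (D).

**(i)** The heading variance does not increase, and the position covariance after an update is at most $N_n$. So $P_t$ is bounded.

By (5), a sequence has finite energy exactly when $\theta_n=\theta$ is constant and $y_n=y_0+\theta J(X_n-X_0)$ is square summable. It fails to tend to zero exactly when $\theta\ne0$. In that case $y_n=\theta J(X_n-X)$ for some $X$, and every $X\in\mathbb R^2$ arises from some $y_0$. So (D) is the stated condition.

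**(ii)** Until the distance $D$ has been driven, $P_n^+$ is bounded by the covariance computed without measurements, which is uniformly bounded.

Afterwards, let $k<n$ be the last index with $s_{k+1}+\dots+s_n\ge D$. This sum is at most $2D$. For any sequence with residual $(w,v)$, (5) gives
$$\big|\theta_nJ(X_n-X_k)-(y_n-y_k)\big|\le(1+2D)\sum_{i=k+1}^n|w_i|\le C_1\Big(\sum_{i=k+1}^n\|w_i\|_{W_i}^2\Big)^{1/2}.$$
The second inequality is Cauchy–Schwarz, using $\sum_{i=k+1}^ns_i\le2D$. Since $|X_n-X_k|\ge c$, and since $y_k$ and $y_n$ are outputs,
$$|(\theta_n,y_n)|^2\le C_2\sum_{i=k}^n|(w_i,v_i)|_i^2 .$$
The constants $C_1$ and $C_2$ depend only on the stated bounds and on $\bar Q$. Lemma 1(ii) now bounds $P_t$.

If $\sum s_n=\infty$, then $k\to\infty$ with $n$, and the last inequality proves (D). If $\sum s_n<\infty$, take $\theta_n=1$ and $y_n=0$. Then $|w_n|\le s_n$ for $n\ge1$, so $\|w_n\|_{W_n}^2$ is at most a constant times $s_n$. This sequence has finite energy, and (D) fails. ∎
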